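\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bB}{\bm{B}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{sp}

\begin{document}
\title{An Elementary Analysis of Price-Based Routing\\ in Overlay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{
\begin{abstract}
The main theorem of Singh and Modiano on overlay routing states that, under a strict monotonicity condition, the link budgets of their three-timescale controller converge and the average queue length meets its target. We give a short self-contained analysis that uses no differential equations. We show that the monotonicity condition fails on every network of their model, which proves the theorem as stated but leaves it empty. We therefore also prove its conclusions without that condition. With exact prices, convergence of the budgets needs only positive initial budgets and small steps. The queue bound is proved for every achievable target, assuming a recurrent state, regular step sizes, slowly decaying exploration, and one change to the controller: the Q-learning steps are balanced across state-action pairs. The bound holds almost surely for the step-size-weighted average, and it holds for the long-run average whenever that exists.
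\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
In an overlay network, a few controllable nodes send traffic through a legacy network whose topology and capacities they do not know. Real-time applications ask these nodes to keep the average delay small. By Little's law, this amounts to keeping the average total queue length below a target $B$.

The Price-based Overlay Controller (POC) of Singh and Modiano~\cite{sm} addresses this task with three layers. Each source uses Q-learning to route cheaply at the current link prices. Each price rises when the queue at its link exceeds a budget. Replicator dynamics then move budget toward the expensive links, keeping the total equal to $B$. The subject of this paper is their main result \cite[Theorem~4]{sm}: under a monotonicity condition on the equilibrium prices, the budgets converge and the target is met.

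\subsection{Previous Works}
The argument in~\cite{sm}, which is the only one we know of, follows Borkar~\cite{borkarac,borkarbook} and compares each layer with a differential equation. It invokes the convergence theorem for relative Q-learning~\cite{abb}, a two-timescale tracking lemma, the Kushner--Clark lemma, Gronwall's inequality and Kakutani's theorem. The method extends to non-unique equilibria through differential inclusions~\cite{rb}.

The tools that replace it here are known. The inequality for the prices is that of online gradient descent~\cite{zink}. It was paired with a best-responding learner in~\cite{miry}, and the idea that moving multipliers enforce constraints on average underlies~\cite{neely,calvo}. Relative entropy is the Lyapunov function of~\cite{sm}. We apply it in discrete time, as is done for multiplicative weights~\cite{ahk} and mirror descent~\cite{zhou}. The distance estimate~\eqref{eq:error} is Robinson's error bound~\cite{robinson}.

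For Q-learning we track the Bellman residual, as in~\cite{kar}. The norm we use is adapted from the seminorm of Chen, Chen, Si and Wang~\cite{ccsw}, who build on an observation of Cavazos-Cadena. That average-cost learning can fail when all state-action pairs share one step size is shown, for related algorithms, in~\cite{cn,az}.

\subsection{Contributions}
We apply one elementary fact about real sequences (Lemma~\ref{lem:descent}) once to each layer. Beyond basic probability, the outside inputs are the Azuma--Hoeffding and Pinsker inequalities and the bilinear minimax theorem. No convergence result for Q-learning or stochastic approximation is quoted. We obtain the following.
\begin{enumerate}
\item With positive initial budgets and small steps, the budget recursion as written in~\cite{sm} converges without monotonicity (Theorem~\ref{th:tuner}).
\item Under the further assumptions (A1)--(A3) below, the three-layer controller meets every achievable target in the weighted-average sense, again without monotonicity (Theorem~\ref{th:poc}).
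\item Theorem~4 of~\cite{sm} holds with no added assumption, because its monotonicity hypothesis is never satisfied (Theorem~\ref{th:sm}).
\end{enumerate}
The third item settles the original statement in a few lines, but the first two are the ones that say something about networks. Assumption (A3) changes the Q-learning step size of~\cite{sm}. For the unchanged step, we prove the queue bound without monotonicity only conditionally on a tracking property.

Section~\ref{sec:pf} sets up the model and the controller. Section~\ref{sec:an} treats the layers from bottom to top. Section~\ref{sec:ext} explains the added assumptions. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:pf}
\subsection{System Model}
Finitely many flows share $L$ links in slots $t=1,2,\ldots$. As in~\cite{sm}, no link joins a source directly to its destination, so $L\ge2$. Buffers are finite. Hence the vector $Q^f(t)\in\mathbb{Z}_+^L$ of queue lengths of flow $f$ takes finitely many values, as does its routing action $U^f(t)$. The underlay splits each link's capacity among the flows in fixed proportions. Thus, given the history and the current actions, $Q^f(t+1)$ has a law $p_f(\cdot\mid z)$ that depends only on the \emph{pair} $z=(Q^f(t),U^f(t))$. We write $Q(t)=\sum_fQ^f(t)$, and use $\|\cdot\|$ for the $1$-norm and $|\cdot|$ for the Euclidean norm.

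\subsection{Objective and Dual Function}
A target $B>0$ is \emph{achievable} if some policy satisfies
\begin{equation}\label{eq:goal}
\lim_{T\to\infty}\frac1T\sum_{t\le T}\mathbb{E}\|Q(t)\|\le B .
\end{equation}
Call a probability measure $\nu$ on the pairs of flow $f$ \emph{invariant} if $\sum_u\nu(y,u)=\sum_z\nu(z)p_f(y\mid z)$ for every state $y$. The steady-state mean queue vectors form the polytope
\[
\cP=\Big\{\sum_f\sum_{(x,u)}\nu_f(x,u)\,x:\ \text{each $\nu_f$ is invariant}\Big\}.
\]
Let $B_{\min}=\min_{q\in\cP}\|q\|$. Every achievable $B$ is at least $B_{\min}$ (Appendix~\ref{app:count}).

Prices lie in $\Lambda=[0,K]^L$, where $K>0$, and budgets lie in $S=\{b\ge0:\|b\|=B\}$. Define the dual function, its maximum, and the gap by
\[
D(\lambda,b)=\min_{q\in\cP}\ip{\lambda}{q-b},\qquad
\Phi(b)=\max_{\lambda\in\Lambda}D(\lambda,b),\qquad
\Delta(\lambda,b)=\Phi(b)-D(\lambda,b).
\]
These are Lipschitz on $\Lambda\times S$, and $\Delta$ is convex in $\lambda$. The equilibrium price $\bar\lambda(b)$ is identified in \cite[Appendix~A]{sm} as a maximizer of $D(\cdot,b)$ over $\Lambda$. We take this as its definition and allow any choice of maximizer.

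Let $\Phi^\star=\min_S\Phi$, and let $S^\star$ be the set of minimizers. Exchanging the maximum and the minimum gives $\Phi(b)=K\min_{q\in\cP}\sum_\ell(q_\ell-b_\ell)^+$. The sum is at least $(\|q\|-B)^+$, with equality when $q$ is a multiple of $b$. Therefore
\begin{equation}\label{eq:value}
\Phi^\star=K(B_{\min}-B)^+ .
\end{equation}
If $B\ge B_{\min}$, then $S^\star$ consists of the budgets that can be met on all links at once, that is, those with $b\ge q$ for some $q\in\cP$.

\subsection{The Controller}
Each flow keeps a table $V$ indexed by its pairs, with a fixed reference pair $z_0$. In state $x$ it explores with probability $\epsilon_t\to0$ by choosing a uniformly random action. Otherwise it chooses a minimizer of $V(x,\cdot)$. Writing $z=(Q^f(t),U^f(t))$, the updates are
\begin{align}
V(z)&\leftarrow V(z)+\tilde\alpha_t\Big(\ip{\lambda(t)}{Q^f(t)}+\min_uV(Q^f(t+1),u)-V(z)-V(z_0)\Big),\label{eq:V}\\
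\lambda(t+1)&=\mathcal{M}\big(\lambda(t)+\beta_t(Q(t)-\bB(t))\big),\label{eq:lam}\\
B_\ell(t+1)&=B_\ell(t)\Big(1+\gamma_t\big(\rho_\ell(t)-\ip{\rho(t)}{\bB(t)}/B\big)\Big).\label{eq:B}
\end{align}
Here $\mathcal{M}$ is the projection onto $\Lambda$, and $\tilde\alpha_t=\alpha_t$ in~\cite{sm}. The positive sequences $\alpha_t,\beta_t,\gamma_t$ are square summable but not summable, with $\beta_t=o(\alpha_t)$ and $\gamma_t=o(\beta_t)$. The algorithm of~\cite{sm} is written with the \emph{exact prices} $\rho(t)=\bar\lambda(\bB(t))$, whereas its analysis uses the \emph{online prices} $\rho(t)=\lambda(t)$. We treat both.

Except in Theorem~\ref{th:sm}, we assume
\begin{equation}\label{eq:pos}
\bB(1)\in S\text{ has positive entries, and }K\gamma_t<1\text{ for all }t.
\end{equation}
Then~\eqref{eq:B} keeps the budgets positive with sum $B$, so the projection onto $S$ used in~\cite{sm} has no effect. The results on the two lower layers use three more assumptions.

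\emph{(A1) Recurrence.} Each flow has a state $s$ from which all its states can be reached. There are $d\ge1$ and $\theta>0$ such that, from any state and under any policy, $s$ is visited in the next $d$ slots with probability at least $\theta$.

\emph{(A2) Regular steps and slow exploration.} The ratios $\alpha_{t+1}/\alpha_t$ and $\beta_{t+1}/\beta_t$ are $1+O(1/t)$, and $\epsilon_t=t^{-o(1)}$.

\emph{(A3) Balanced steps.} Divide time into \emph{frames} $I_n=\{n^2,\ldots,(n+1)^2-1\}$, and put $\ha_n=\sum_{t\in I_n}\alpha_t$ and $k_n=\lceil n^{3/4}\rceil$. In frame $n$, each pair uses $\tilde\alpha_t=\ha_n/k_n$ on its first $k_n$ visits and $\tilde\alpha_t=0$ afterwards.

Assumption (A1) is the recurrence condition of the Q-learning theorem~\cite{abb} used in~\cite{sm}, with unreachable states discarded. Assumption (A2) admits the steps $\alpha_t=1/t$ and $\beta_t=1/(t(1+\log t))$ of~\cite{sm}, together with $\epsilon_t=1/\log(t+2)$. Assumption (A3) plays the role of the per-pair clocks of~\cite{abb}. It requires one counter per pair and no knowledge of the underlay.

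\section{Analysis of the Controller}\label{sec:an}
Each layer has a potential that decreases, up to an error much smaller than its step size. The following fact turns this into convergence.

\begin{lemma}\label{lem:descent}
Let $W_n,G_n\ge0$ and $a_n>0$, with $a_n\to0$ and $\sum_na_n=\infty$. Suppose that
\[
W_{n+1}\le W_n-a_nG_n+o(a_n),
\]
and that $W_n\to0$ along every subsequence on which $G_n\to0$. Then $W_n\to0$.
\end{lemma}
\begin{proof}
Fix $\eta>0$. There is $\delta>0$ such that, for large $n$, $W_n\ge\eta$ implies $G_n\ge\delta$. Eventually $W_n$ drops by at least $a_n\delta/2$ whenever $W_n\ge\eta$, and never rises by more than $\eta$ in one step. So it falls below $\eta$ and then stays below $2\eta$.
\end{proof}

\subsection{Link-level Analysis}
Let $\lambda_n$, $b_n$ and $V_n$ be the prices, budgets and table at the start of frame $n$. Let $q_n$ be the mean of $Q(t)$ over that frame, and let $\hb_n=\sum_{t\in I_n}\beta_t$. Implied constants may depend on the sample path.

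Under (A2), the values $\alpha_t,\ldots,\alpha_{2t}$ agree up to a bounded factor. Square summability then gives $t\alpha_t^2\to0$, so $\ha_n\to0$. We also have $\hb_n=o(\ha_n)$ and, for $n^2\le t\le(n+1)^2$,
\begin{equation}\label{eq:frozen}
\beta_t=(1+o(1))\frac{\hb_n}{2n+1},\qquad \lambda(t)-\lambda_n=O(\hb_n),\qquad \bB(t)-b_n=o(\hb_n).
\end{equation}
Thus prices and budgets are almost constant during a frame. The next lemma says that the sources learn a cheapest response to these prices. It is proved in Appendix~\ref{app:route}.

\begin{lemma}[Routing]\label{lem:route}
Under \eqref{eq:pos} and (A1)--(A3), almost surely $\dist(q_n,\cP)\to0$ and $\ip{\lambda_n}{q_n-b_n}=D(\lambda_n,b_n)+o(1)$.
\end{lemma}

Projection does not increase distances, so~\eqref{eq:lam} gives, uniformly in $\mu\in\Lambda$,
\begin{equation}\label{eq:ogd}
|\lambda(t+1)-\mu|^2\le|\lambda(t)-\mu|^2+2\beta_t\ip{\lambda(t)-\mu}{Q(t)-\bB(t)}+O(\beta_t^2).
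\end{equation}
We will not need the prices to converge. It is enough that they become nearly optimal, which Appendix~\ref{app:price} deduces from~\eqref{eq:ogd}.

\begin{lemma}[Prices]\label{lem:price}
Under \eqref{eq:pos} and (A1)--(A3), almost surely $\Delta(\lambda(t),\bB(t))\to0$.
\end{lemma}

\subsection{Tuning the Queue Budgets}
The replicator step is a multiplicative-weights step for minimizing the convex function $\Phi$. This is why monotonicity can be dropped.

\begin{theorem}[Budget Tuner]\label{th:tuner}
Assume~\eqref{eq:pos}, and let $\rho(t)\in\Lambda$ satisfy $\Delta(\rho(t),\bB(t))\to0$. Then $\dist(\bB(t),S^\star)\to0$. With exact prices, $\bB(t)$ converges to a point of $S^\star$.
\end{theorem}
\begin{proof}
For $b\in S^\star$ let $H_t(b)=\sum_\ell b_\ell\log(b_\ell/B_\ell(t))$, with $0\log0=0$. Pinsker's inequality states that $H_t(b)\ge\|b-\bB(t)\|^2/(2B)$. Put $G_t=\Phi(\bB(t))-\Phi^\star$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, for large $t$ we have
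\begin{align}
H_{t+1}(b)-H_t(b)&\le\gamma_t\ip{\rho(t)}{\bB(t)-b}+BK^2\gamma_t^2\notag\\
&=\gamma_t\big(D(\rho(t),b)-D(\rho(t),\bB(t))\big)+BK^2\gamma_t^2\notag\\
&\le-\gamma_tG_t+\gamma_t\Delta(\rho(t),\bB(t))+BK^2\gamma_t^2.\label{eq:kl}
\end{align}
Let $W_t=\min_{b\in S^\star}H_t(b)$. If $G_t\to0$ and $\bB(t)\to b$ along a subsequence, then $b\in S^\star$ and $W_t\le H_t(b)\to0$ along it. As $S$ is compact, Lemma~\ref{lem:descent} applies and gives $W_t\to0$. This proves the first claim.

With exact prices the gap in~\eqref{eq:kl} is zero, so the increases of $H_t(b)$ are summable. Take $b\in S^\star$ to be a limit point of $\bB(t)$. Then $H_t(b)\to0$ along a subsequence, and therefore along the whole sequence.
\end{proof}

\subsection{Combining the Three Layers}
The queue bound now comes from~\eqref{eq:ogd} with all entries of $\mu$ equal to $K$. The details are in Appendix~\ref{app:poc}.

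\begin{theorem}[POC without Monotonicity]\label{th:poc}
Assume \eqref{eq:pos} and (A1)--(A3), and use exact or online prices. Almost surely $\dist(\bB(t),S^\star)\to0$, and $\bB(t)$ converges if the prices are exact or $S^\star$ is a single point. Moreover, almost surely,
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\frac{\sum_{t\le T}\beta_t\|Q(t)\|}{\sum_{t\le T}\beta_t}\le\max\{B,B_{\min}\}.
\end{equation}
The limit in~\eqref{eq:goal} obeys the same bound whenever it exists. If $t\beta_t\to\infty$, then so does $\limsup_TT^{-1}\sum_{t\le T}\|Q(t)\|$, almost surely.
\end{theorem}

For an achievable target the bound is $B$. For $B<B_{\min}$ it is $B_{\min}$, which no policy can improve on.

\subsection{The Monotonicity Condition}
The hypothesis of \cite[Theorem~4]{sm} is
\begin{equation}\label{eq:mono}
\ip{b-b'}{\bar\lambda(b)-\bar\lambda(b')}<0\quad\text{for all distinct }b,b'\in S.
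\end{equation}
The limit $\bB^\star$ in that theorem is a point that maximizes $b\mapsto\ip{b}{\bar\lambda(\bB^\star)}$ over $S$ \cite[Appendix~B]{sm}. Every such point lies in $S^\star$, since for all $b,b'$,
\begin{equation}\label{eq:sub}
\Phi(b')\ge D(\bar\lambda(b),b')=\Phi(b)-\ip{\bar\lambda(b)}{b'-b}.
\end{equation}

\begin{theorem}[Theorem~4 of Singh and Modiano]\label{th:sm}
If the network satisfies~\eqref{eq:mono}, then under the POC of~\cite{sm}, $\bB(t)\to\bB^\star$ almost surely and the average queue length is at most $B$. In fact, no network of the model satisfies~\eqref{eq:mono}.
\end{theorem}
\begin{proof}
It suffices to prove the last sentence. The value $\Phi(b)$ is the maximum of $r-\ip{\lambda}{b}$ over the vertices of the polytope
\[
\{(\lambda,r):\lambda\in\Lambda,\ 0\le r\le\ip{\lambda}{q}\text{ for all }q\in\cP\}.
\]
So $\Phi$ is a maximum of finitely many affine functions. Since $L\ge2$, it is affine on some nondegenerate segment in $S$, say with direction $w$ and slope $m$. At any interior point $b$ of the segment, \eqref{eq:sub} with $b'=b\pm\delta w$ and small $\delta>0$ gives $\ip{\bar\lambda(b)}{w}=-m$. Any two such points make the left side of~\eqref{eq:mono} zero.
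\end{proof}

\section{Role of the Assumptions}\label{sec:ext}
\subsection{Some Condition on the Learner Is Necessary}
If~\eqref{eq:mono} is simply replaced by achievability, the queue bound of~\cite{sm} is false. Take one flow with one arrival per slot and two disjoint routes, made of two and three unit-capacity links. The short route achieves $B=5/2$. Start in the state $x_0$ with one packet on each link of the long route and none elsewhere. Let $z_0=(x_0,\text{long})$, $V(z_0)=0$, $V(x_0,\text{short})=3K+1$, $\tilde\alpha_t=1/t$ and $\sum_t\epsilon_t\le1/4$.

Until the first exploration, \eqref{eq:V} averages $V(z_0)$ with costs of at most $3K$, so the long route remains the greedy choice. With probability at least $3/4$ the source never explores, and $\|Q(t)\|=3$ forever.

\subsection{Unbalanced Steps}
With $\tilde\alpha_t=\alpha_t$, the mean drift of each entry of $V$ is multiplied by the frequency of its pair. This can destroy stability even when there is only one action. Consider a queue with buffer size $2$, arrival probability $1/2$, service probability $1/11$, and the empty state as reference. Its transition matrix $P$ has rows $(11,11,0)/22$, $(1,11,10)/22$ and $(0,1,21)/22$. Its stationary law is proportional to $(2,22,220)$. The linear part of the mean drift is therefore a positive multiple of $-M$, where
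\[
M=\operatorname{diag}(2,22,220)\,(I-P+\bm{1}e_0^{\mathsf T})=
\begin{pmatrix}3&-1&0\\21&11&-10\\220&-10&10\end{pmatrix}.
\]
We have $\det(\zeta I+M)=\zeta^3+24\zeta^2+94\zeta+2440$ and $24\cdot94<2440$. By the Routh--Hurwitz test, $-M$ has an eigenvalue with positive real part. This is our reason for (A3).

We do not know whether~\eqref{eq:main} holds for $\tilde\alpha_t=\alpha_t$ under \eqref{eq:pos}, (A1) and (A2) alone. It does hold if the tables also stay bounded and track the optimal Q-values, as asserted in \cite[Appendix~C]{sm}. Indeed, (A3) is used only to derive~\eqref{eq:track} below, which is then immediate.

\section{Conclusions}
The POC can be analyzed with three potentials: the Bellman residual, the distance to the nearly optimal prices, and the relative entropy of the budgets. Convexity takes the place of a monotonicity condition that no network of the model satisfies. Under our assumptions, every achievable target is met in the sense of Theorem~\ref{th:poc}. We have not settled the case of unbalanced steps, the existence of the limit in~\eqref{eq:goal}, or whether the budgets converge to a single point under online prices when $S^\star$ has more than one.

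\begin{thebibliography}{99}
\bibitem{sm} R.~Singh and E.~Modiano, ``Optimal routing for delay-sensitive traffic in overlay networks,'' arXiv:1703.07419, 2017.
\bibitem{borkarac} V.~S. Borkar, ``An actor-critic algorithm for constrained Markov decision processes,'' \emph{Systems \& Control Letters}, vol.~54, 2005.
\bibitem{borkarbook} V.~S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}. Cambridge University Press, 2008.
\bibitem{abb} J.~Abounadi, D.~Bertsekas, and V.~S. Borkar, ``Learning algorithms for Markov decision processes with average cost,'' \emph{SIAM J. Control Optim.}, vol.~40, 2001.
\bibitem{rb} A.~Ramaswamy and S.~Bhatnagar, ``Stochastic recursive inclusion in two timescales with an application to the Lagrangian dual problem,'' arXiv:1502.01956, 2015.
\bibitem{zink} M.~Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
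\bibitem{miry} S.~Miryoosefi, K.~Brantley, H.~Daum\'e~III, M.~Dud\'ik, and R.~Schapire, ``Reinforcement learning with convex constraints,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{neely} M.~J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{calvo} M.~Calvo-Fullana, S.~Paternain, L.~F.~O. Chamon, and A.~Ribeiro, ``State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards,'' arXiv:2102.11941, 2021.
\bibitem{ahk} S.~Arora, E.~Hazan, and S.~Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory of Computing}, vol.~8, 2012.
\bibitem{zhou} Z.~Zhou, P.~Mertikopoulos, N.~Bambos, S.~Boyd, and P.~Glynn, ``On the convergence of mirror descent beyond stochastic convex programming,'' arXiv:1706.05681, 2017.
\bibitem{robinson} S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM J. Control}, vol.~13, 1975.
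\bibitem{kar} A.~Kar, S.~Chandak, R.~Singh, and S.~Bhatnagar, ``$O(1/n)$ convergence rate for RVI Q-learning,'' arXiv:2611.07676, 2026.
\bibitem{ccsw} Z.~Chen, Z.~Chen, N.~Si, and S.~Wang, ``Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle,'' arXiv:2601.21301, 2026.
\bibitem{cn} Z.~Chen and P.~Nanda, ``From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes,'' arXiv:2504.18743, 2025.
\bibitem{az} D.~Antrobius and S.~Zhang, ``On the divergence of differential temporal difference learning without local clocks,'' arXiv:2605.06874, 2026.
\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:route}}\label{app:route}
We fix a flow and omit its index.

\subsection{Counting Within a Frame}\label{app:count}
The Azuma--Hoeffding inequality states that a sum of $m$ martingale differences bounded by $1$ exceeds $r$ in absolute value with probability at most $2e^{-r^2/(2m)}$. Take $m=2n+1$ and $r=n^{2/3}$, and apply the Borel--Cantelli lemma. For any adapted sequence of events, the number that occur in frame $n$ then differs from the sum of their conditional probabilities by $O(n^{2/3})$, almost surely. We use this for finitely many sequences and fix a sample path on which it holds for all of them.

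Let $N_n(z)$ and $N_n(y)$ count the visits in frame $n$ to the pair $z$ and the state $y$. Counting transitions into $y$ gives
\begin{equation}\label{eq:count}
N_n(y)=\sum_zN_n(z)p(y\mid z)+O(n^{2/3}).
\end{equation}
Hence every limit point of $\nu_n=N_n/(2n+1)$ is invariant, and $\dist(q_n,\cP)\to0$. This much holds under any policy. By Fatou's lemma, no target below $B_{\min}$ is achievable.

Counting explorations shows that frame $n$ has $o(n)$ of them. Counting choices of $u$ in state $y$ and using (A2) gives
\[
N_n(y,u)\ge n^{-o(1)}N_n(y)-O(n^{2/3}).
\]
The most visited state occupies a fixed positive fraction of the frame. By (A1), every pair can be reached from it along a path of bounded length and positive probability. Alternating the last bound with~\eqref{eq:count} along this path gives $N_n(z)\ge n^{1-o(1)}$ for every $z$. So for large $n$ every pair receives exactly $k_n$ nonzero steps in frame $n$. Finally, among these $k_n$ visits to $z$, the number followed by $y$ is
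\begin{equation}\label{eq:sample}
k_np(y\mid z)+O(n^{2/3})=k_n\big(p(y\mid z)+o(1)\big).
\end{equation}

\subsection{A Contracting Norm}
Define the Bellman residual
\[
R(\lambda,V)(x,u)=\ip{\lambda}{x}+\sum_yp(y\mid x,u)\min_{u'}V(y,u')-V(x,u)-V(z_0).
\]
For a randomized decision rule $\pi$, let $P_\pi(z,(y,u))=p(y\mid z)\pi(u\mid y)$ and $J_\pi v=P_\pi v-v-v(z_0)\bm{1}$. The number $\min V'(y,\cdot)-\min V(y,\cdot)$ lies between the smallest and largest entries of $(V'-V)(y,\cdot)$, so it is an average of them. Thus for any $V,V'$ there is a $\pi$ with
\begin{equation}\label{eq:secant}
R(\lambda,V')-R(\lambda,V)=J_\pi(V'-V).
\end{equation}
We construct a norm $\|\cdot\|_*$ and a constant $c>0$ such that
\begin{equation}\label{eq:contract}
\|v+aJ_\pi v\|_*\le(1-ca)\|v\|_*\quad\text{for all $v$, all $\pi$, and }0\le a\le1/2.
\end{equation}
Put $A_\pi=(I+P_\pi)/2$. Expanding a product and keeping $d$ of its terms gives, entrywise,
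\[
A_{\pi_1}\cdots A_{\pi_d}\ge2^{-d}\sum_{j=1}^dP_{\pi_1}\cdots P_{\pi_{j-1}}P_{\pi_d}.
\]
The $(z,(s,u))$ entry of the $j$th term is $\pi_d(u\mid s)$ times the probability of being at $s$ after $j$ slots, starting from $z$ and then using $\pi_1,\pi_2,\ldots$. By (A1) these probabilities sum to at least $\theta$. So all rows of the product dominate one measure of mass $2^{-d}\theta$. The product therefore contracts $\spn(v)=\max v-\min v$ by the factor $1-2^{-d}\theta$.

Let $c=2^{-d}\theta/d$, and define the seminorm
\[
\sigma(v)=\sum_{j=0}^{d-1}\ \sup_{\pi_1,\ldots,\pi_j}\spn(A_{\pi_1}\cdots A_{\pi_j}v).
\]
Then $\spn(v)\le\sigma(v)\le d\spn(v)$. Shifting the index gives $\sigma(A_\pi v)\le\sigma(v)-2^{-d}\theta\spn(v)\le(1-c)\sigma(v)$. The vector $w=v+aJ_\pi v$ differs from $(1-2a)v+2aA_\pi v$ by a constant, and $w(z_0)=(1-a)v(z_0)+a(P_\pi v-v)(z_0)$. Hence
\[
\sigma(w)\le(1-2ca)\sigma(v),\qquad |w(z_0)|\le(1-a)|v(z_0)|+a\sigma(v).
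\]
Since $c\le1$, the norm $\|v\|_*=\sigma(v)+c|v(z_0)|$ satisfies~\eqref{eq:contract}.

\subsection{The Residual Vanishes}
Write $R_n=R(\lambda_n,V_n)$. We claim that
\begin{equation}\label{eq:track}
\sup_n\|V_n\|_*<\infty,\qquad \max_{t\in I_n}\|V(t)-V_n\|_*\to0,\qquad R_n\to0.
\end{equation}
One update changes $V$ by $O(\tilde\alpha_t)(1+\|V\|_*)$, and the steps in frame $n$ total $O(\ha_n)=o(1)$. So $V(t)-V_n=O(\ha_n)(1+\|V_n\|_*)$ throughout the frame. Adding the $k_n$ updates of each pair, and using \eqref{eq:frozen} and~\eqref{eq:sample}, we get
\[
V_{n+1}=V_n+\ha_n(R_n+e_n),\qquad \|e_n\|_*=o(1)(1+\|V_n\|_*).
\]
By~\eqref{eq:secant}, $R_n=R(\lambda_n,0)+J_\pi V_n$ for some $\pi$, and $R(\lambda_n,0)$ is bounded. For large $n$, \eqref{eq:contract} gives $\|V_{n+1}\|_*\le(1-c\ha_n/2)\|V_n\|_*+O(\ha_n)$. Thus $V_n$ is bounded. This proves the first two claims and shows that $e_n\to0$.

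Apply~\eqref{eq:secant} again, now to $V_n$ and $V_{n+1}$. For some $\pi$,
\[
R_{n+1}=R_n+J_\pi(V_{n+1}-V_n)+O(\hb_n)=R_n+\ha_nJ_\pi R_n+o(\ha_n).
\]
So $\|R_{n+1}\|_*\le(1-c\ha_n)\|R_n\|_*+o(\ha_n)$, and Lemma~\ref{lem:descent} gives $R_n\to0$.

\subsection{Greedy Routing Is Cheapest}
Take any subsequence along which $(\lambda_n,V_n,\nu_n)\to(\lambda,V,\nu)$ for every flow. Then $\nu$ is invariant and $R(\lambda,V)=0$. Integrating this equation against any invariant $\nu'$ gives
\[
\sum_{x,u}\nu'(x,u)\ip{\lambda}{x}=V(z_0)+\sum_{x,u}\nu'(x,u)\big(V(x,u)-\min V(x,\cdot)\big).
\]
The last sum is nonnegative. It vanishes for $\nu'=\nu$: by~\eqref{eq:track}, a pair with $V(x,u)>\min V(x,\cdot)$ is used in late frames of the subsequence only during the $o(n)$ explorations. So $\nu$ has the least cost among invariant measures. Summing over the flows, the limit of $q_n$ minimizes $\ip{\lambda}{\cdot}$ over $\cP$. By compactness, $\ip{\lambda_n}{q_n}-\min_{q\in\cP}\ip{\lambda_n}{q}\to0$ along the whole sequence, which proves the lemma.\qed

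\section{Proof of Lemma~\ref{lem:price}}\label{app:price}
Fix $\eta>0$, and let $\Lambda_\eta(b)=\{\mu\in\Lambda:\Delta(\mu,b)\le\eta\}$. If $\Delta(\lambda,b)>\eta$, move $\lambda$ a fraction $1-\eta/\Delta(\lambda,b)$ of the way to $\bar\lambda(b)$. By convexity the new point lies in $\Lambda_\eta(b)$. Hence, for all $\lambda\in\Lambda$,
\begin{equation}\label{eq:error}
\dist(\lambda,\Lambda_\eta(b))\le\frac{K\sqrt L}{\eta}\big(\Delta(\lambda,b)-\eta\big)^+ .
\end{equation}
Let $\mu_n$ be the point of $\Lambda_\eta(b_n)$ nearest to $\lambda_n$. Put $W_n=|\lambda_n-\mu_n|^2$ and $G_n=(\Delta(\lambda_n,b_n)-\eta)^+$. Since $\dist(q_n,\cP)\to0$, we have $\ip{\mu_n}{q_n-b_n}\ge D(\mu_n,b_n)-o(1)$. Together with the second claim of Lemma~\ref{lem:route}, this gives
\[
\ip{\lambda_n-\mu_n}{q_n-b_n}\le D(\lambda_n,b_n)-D(\mu_n,b_n)+o(1)\le-G_n+o(1).
\]
Summing~\eqref{eq:ogd} over frame $n$ with $\mu=\mu_n$, and using~\eqref{eq:frozen}, we obtain
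\[
|\lambda_{n+1}-\mu_n|^2\le W_n-2\hb_nG_n+o(\hb_n).
\]
Also $\Delta(\mu_n,b_{n+1})\le\eta+o(\hb_n)$ by~\eqref{eq:frozen}. So~\eqref{eq:error} places $\mu_n$ within $o(\hb_n)$ of $\Lambda_\eta(b_{n+1})$, and therefore $W_{n+1}\le W_n-2\hb_nG_n+o(\hb_n)$. Since $W_n=O(G_n^2)$ by~\eqref{eq:error}, Lemma~\ref{lem:descent} gives $W_n\to0$. Thus $\limsup_n\Delta(\lambda_n,b_n)\le\eta$. As $\eta$ is arbitrary, the gap tends to zero at the starts of frames, and by~\eqref{eq:frozen} it does so over all slots.\qed

\section{Proof of Theorem~\ref{th:poc}}\label{app:poc}
The claims about $\bB(t)$ follow from Theorem~\ref{th:tuner}, with Lemma~\ref{lem:price} supplying its hypothesis for online prices. In particular $\Phi(b_n)\to\Phi^\star$.

Take $\mu=K\bm{1}$ in~\eqref{eq:ogd}, and put $r_t=|\lambda(t)-K\bm{1}|^2\le LK^2$. The budgets sum to $B$, so
\begin{equation}\label{eq:slot}
K\big(\|Q(t)\|-B\big)\le\ip{\lambda(t)}{Q(t)-\bB(t)}+\frac{r_t-r_{t+1}}{2\beta_t}+O(\beta_t).
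\end{equation}
By~\eqref{eq:frozen} and Lemma~\ref{lem:route}, the mean of the inner product over frame $n$, with or without the weights $\beta_t$, is
\[
D(\lambda_n,b_n)+o(1)\le\Phi(b_n)+o(1)=\Phi^\star+o(1).
\]
Multiply~\eqref{eq:slot} by $\beta_t$ and sum over $t\le T$. The terms $r_t-r_{t+1}$ telescope, the errors $O(\beta_t^2)$ are summable, and the last incomplete frame contributes $o(1)$. So the left side of~\eqref{eq:main} is at most $B+\Phi^\star/K$. By~\eqref{eq:value}, this equals $\max\{B,B_{\min}\}$.

If $t\beta_t\to\infty$, sum~\eqref{eq:slot} without weights. By (A2), $|1/\beta_{t+1}-1/\beta_t|=O(1/(t\beta_t))=o(1)$. Summation by parts then gives $\sum_{t\le T}(r_t-r_{t+1})/\beta_t\le o(T)$, and the same bound follows for the unweighted average.

Finally, suppose that the limit in~\eqref{eq:goal} exists and equals $m$. Then $m_t=\sum_{k\le t}(\mathbb{E}\|Q(k)\|-m)$ is $o(t)$. By (A2), $t|\beta_t-\beta_{t+1}|=O(\beta_t)$ and $T\beta_T=O(\sum_{t\le T}\beta_t)$. Therefore
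\[
\sum_{t\le T}\beta_t\big(\mathbb{E}\|Q(t)\|-m\big)=\beta_Tm_T+\sum_{t<T}(\beta_t-\beta_{t+1})m_t=o\Big(\sum_{t\le T}\beta_t\Big).
\]
So the expectation of the ratio in~\eqref{eq:main} tends to $m$. The ratio is bounded, and Fatou's lemma gives $m\le\max\{B,B_{\min}\}$.\qed

\end{document}
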